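# MODEL COLLAPSE IN ONE STEP: A SHORT PROOF OF THE EXACT FORWARD-KL LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian that is repeatedly refitted to its own samples drifts and narrows. Anonymous (2027) determined the resulting expected forward KL exactly and split it into a mean-drift term and a variance term. The mean-drift term is the difficult one, because it is a ratio of two dependent quantities that each involve the whole training history. We show that the history is not needed. If $R_t$ is the error of the mean in units of the *current* standard deviation, then a generation with $n$ samples multiplies $\mathbb E[1+3R_t^2]$ by $n/(n-3)$. This one-line identity gives the full theorem, with no conditioning on trajectories, no moments linking distant generations and no sum over the past. The same step recovers the laws for the unbiased estimator and the reverse KL, and extends the closed form to full covariance matrices.

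## 1 INTRODUCTION

Generative models now produce part of the data on which their successors are trained. When this loop is closed, quality and diversity deteriorate, a phenomenon known as *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). Its basic example is a Gaussian fitted at each generation to $n$ draws from the previous fit.

Much is known about this example. Suresh et al. (2024) bounded the rate at which the variance tends to zero. Anonymous (2027, Theorem 2) computed the expected forward KL after $t$ generations. Mean drift and variance mismatch each contribute $t/(2n)$ per dimension at leading order, and a correction $3t^2/n^2$ follows. Their proof, the only one we know of, expands the mean into all its past increments and compares each with the final variance.

The answer is much simpler than this route suggests: the mean drift is an affine function of the expected inverse variance. *Why should the two be so closely tied?*

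The reason is that *they obey the same recursion*. Let $V_t$ be the ratio of the fitted variance to the true one, and let $R_t$ be the error of the mean divided by the fitted standard deviation. Both $1/V_t$ and $1+3R_t^2$ start at $1$, and each generation multiplies both expectations by $n/(n-3)$.

**Contributions.**

1. **A one-step proof of the forward-KL law** (Lemma 1, Theorem 1). We prove all three parts of the theorem for every $n>3$, including the separate values of its two terms. The only inputs are the textbook facts of Section 2.
2. **The companion laws by the same method** (Propositions 1 and 2). The unbiased-estimator and reverse-KL formulas of Anonymous (2027) each follow from a one-step identity.
3. **Full covariance** (Proposition 3). The argument carries over to unrestricted covariance matrices, where the leading-order share of mean drift is $2/(d+3)$.

## 2 PROBLEM FORMULATION

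**Definition 1** (Recursive Gaussian Fitting)**.** Start from $P_0=\mathcal N(\mu_0,\sigma_0^2)$ with $\sigma_0>0$. Given $P_t=\mathcal N(\mu_t,\sigma_t^2)$, take a fresh i.i.d. sample $X_1,\dots,X_n$ from $P_t$ and set
$$\mu_{t+1}=\bar X,\qquad \sigma_{t+1}^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2 .$$

For a $d$-dimensional model with diagonal covariance, maximum likelihood applies this rule to each coordinate, and KL adds over coordinates. It therefore suffices to treat $d=1$. Put
$$V_t=\frac{\sigma_t^2}{\sigma_0^2},\qquad R_t=\frac{\mu_t-\mu_0}{\sigma_t},\qquad I_t=\Big(\frac{n}{n-3}\Big)^t .$$
The KL divergence between the two normal laws is
$$D_{\rm KL}(P_0\|P_t)=\underbrace{\tfrac12R_t^2}_{\text{mean drift}}+\underbrace{\tfrac12\big(1/V_t-1+\log V_t\big)}_{\text{variance mismatch}}. \tag{1}$$

**One generation.** Write $X_i=\mu_t+\sigma_t\xi_i$ with fresh standard normals $\xi_i$. In an orthonormal basis beginning with $(1,\dots,1)/\sqrt n$, the coordinates of $\xi$ are again independent standard normals. The first is $Z=\sqrt n\,\bar\xi$, and the squares of the others sum to $W=\sum_i(\xi_i-\bar\xi)^2$. Hence
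$$\mu_{t+1}=\mu_t+\sigma_t\frac{Z}{\sqrt n},\qquad \sigma_{t+1}^2=\sigma_t^2\,\frac Wn, \tag{2}$$
where $Z\sim\mathcal N(0,1)$, $W\sim\chi^2_{n-1}$ and the pair $(\mu_t,\sigma_t)$ are mutually independent.

**Three moments.** With $k=(n-1)/2$, the chi-squared density gives $\mathbb E[W^p]=2^p\Gamma(k+p)/\Gamma(k)$ for $p>-k$. Setting $p=\pm1$ and differentiating at $p=0$ gives
$$\mathbb E[W]=n-1,\qquad \mathbb E\Big[\frac1W\Big]=\frac1{n-3},\qquad \Delta:=\mathbb E\Big[\log\frac Wn\Big]=\psi\Big(\frac{n-1}2\Big)+\log\frac2n . \tag{3}$$
Here $\psi=\Gamma'/\Gamma$. The middle identity needs $n>3$, and the others need $n\ge2$. For asymptotics we use Stirling's expansion (Olver et al., 2010, Eq. 5.11.2):
$$\psi(z)=\log z-\frac1{2z}-\frac1{12z^2}+O(z^{-4})\qquad(z\to\infty). \tag{4}$$

## 3 ONE-STEP COLLAPSE THEORY

### 3.1 MEAN DRIFT: A CLOSED RECURSION

**Lemma 1** (One-Step Identity)**.** *For $n>3$ and $t\ge0$, $\ \mathbb E[1+3R_t^2]=I_t$.*

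*Proof.* At $t=0$ both sides are $1$. Suppose the claim holds at $t$, so that $R_t$ is square-integrable. By (2), $R_{t+1}=(\sqrt n\,R_t+Z)/\sqrt W$ with $R_t,Z,W$ independent. Therefore
$$\mathbb E[1+3R_{t+1}^2]=1+3\,\frac{n\,\mathbb E[R_t^2]+1}{n-3}=\frac n{n-3}\,\mathbb E[1+3R_t^2].\qquad\square$$

The combination $1+3R_t^2$ need not be guessed: $-1/3$ is the fixed point of the map $m\mapsto(nm+1)/(n-3)$.

### 3.2 FORWARD KL: THE EXACT LAW

**Theorem 1** (Forward-KL Law; Anonymous, 2027, Theorem 2)**.** *For $n>3$ and $t\ge0$, the following hold in each coordinate.*

1. ***Contraction.*** $\mathbb E[\sigma_t^2]=\sigma_0^2\big((n-1)/n\big)^t$.

2. ***Decomposition.*** *We have $\mathbb E[1/V_t]=I_t$ and $\mathbb E[\log V_t]=t\Delta$, and*
$$\mathbb E[D_{\rm KL}(P_0\|P_t)]=\underbrace{\tfrac16(I_t-1)}_{\text{mean drift}}+\underbrace{\tfrac12(I_t-1)+\tfrac12\mathbb E[\log V_t]}_{\text{variance mismatch}}=\tfrac23(I_t-1)+\tfrac12\mathbb E[\log V_t]. \tag{5}$$

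3. ***Expansion.*** *For any fixed $C$, uniformly in $t\le Cn$,*
$$\mathbb E[D_{\rm KL}(P_0\|P_t)]=\frac tn+\frac{3t^2+\frac{25}{12}t}{n^2}+O\Big(\frac{t^3}{n^3}\Big). \tag{6}$$

*For diagonal covariance in dimension $d$, the expected divergence is $d$ times as large.*

*Proof sketch.* A generation multiplies $V_t$ by an independent factor $W/n$, so (3) gives the expectations of $V_t$, $1/V_t$ and $\log V_t$. Lemma 1 gives the remaining term of (1). Taylor's formula and (4) then turn (5) into (6). Appendix A.1 gives every line. □

*Remark 1 (What has been removed).* The original proof finds the mean drift in four stages (Anonymous, 2027, Appendix B.2):

- It writes the variance as a product and the mean as a sum over all generations.
- It conditions on the entire variance path to remove the cross terms. For each increment, this conditioning includes later generations.
- It evaluates the two-time moments $\mathbb E[V_s/V_t]$ for all $s<t$.
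- It sums the resulting series.

Lemma 1 replaces all four, using only the law of the new sample and its independence from the current fit. The variance moments and the two expansions in Part 3 were already routine, and we treat them essentially as the original does.

*Remark 2 (Attribution).* The transition (2) is standard in this literature (Shumailov et al., 2024; Suresh et al., 2024), and the latter authors also study functions of the parameters through their one-step expectations. The update for $R_t$ is a random difference equation (Kesten, 1973; Vervaat, 1979), and computing the moments of such equations recursively is classical. The case $t=1$ is the calculation behind the corrected AIC (Sugiura, 1978; Hurvich & Tsai, 1989). Anonymous (2027) use a first-order recursion for their mixing law, where the variance is known. What we add is the observation that dividing by the current scale closes the recursion when the variance is estimated.

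*Remark 3 (Range of the expansion).* The original states (6) as an expansion in $1/n$, for use when $t\ll n$. The range $t\le Cn$ includes that regime. Some restriction is necessary, since (5) grows exponentially in $t$ for fixed $n$. Our proof gives the remainder $O(I_t\,t^3/n^3)$ with no restriction on $t$.

### 3.3 COMPANION LAWS: HALVING AND CANCELLATION

**Proposition 1** (Unbiased Estimator; Anonymous, 2027, Proposition 1)**.** *Let $n>3$, and replace the divisor $n$ in the variance estimate by $n-1$. With $I_t^{\rm u}=\big(\frac{n-1}{n-3}\big)^t$ and $\Delta^{\rm u}=\psi(\frac{n-1}2)+\log\frac2{n-1}$,*
$$\mathbb E[D_{\rm KL}(P_0\|P_t)]=\frac{3n-1}{4n}(I_t^{\rm u}-1)+\frac t2\Delta^{\rm u}.$$
*For $t\le Cn$ this equals $t/n+(\frac32t^2+\frac{11}6t)/n^2+O(t^3/n^3)$, so the coefficient of $t^2/n^2$ is half that in (6).*

*Proof sketch.* A generation now multiplies $\mathbb E[R_t^2]+\frac{n-1}{2n}$ by $\frac{n-1}{n-3}$. See Appendix A.2. □

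**Proposition 2** (Reverse KL; Anonymous, 2027, Corollary 2)**.** *Under Definition 1 with $n\ge2$, $\ \mathbb E[D_{\rm KL}(P_t\|P_0)]=-t\Delta/2$.*

*Proof.* Let $S_t=(\mu_t-\mu_0)^2+\sigma_t^2$. By (2), a generation adds $\mathbb E[\sigma_t^2]/n$ to the expectation of the first summand and removes the same amount from the second. Thus $\mathbb E[S_t]=\sigma_0^2$. It also adds $\Delta$ to $\mathbb E[\log V_t]$. Now take expectations in $D_{\rm KL}(P_t\|P_0)=\frac12(S_t/\sigma_0^2-1-\log V_t)$. □

Suresh et al. (2024) noted this conservation of the second moment for a symmetric Gaussian mixture.

## 4 FULL COVARIANCE: THE SAME STEP IN $d$ DIMENSIONS

Lemma 1 involves only one transition, so it is unaffected by the fact that covariance updates from different generations do not commute.

**Proposition 3** (Full-Covariance Law)**.** *Let $P_0=\mathcal N(\mu_0,\Sigma_0)$ on $\mathbb R^d$ with $\Sigma_0$ positive definite. At each generation, fit the mean and the full covariance by maximum likelihood from $n>d+2$ samples. With $J_t=\big(\frac n{n-d-2}\big)^t$,*
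$$\mathbb E[D_{\rm KL}(P_0\|P_t)]=\frac{d(d+3)}{2(d+2)}(J_t-1)+\frac t2\sum_{j=1}^d\Big[\psi\Big(\frac{n-j}2\Big)+\log\frac2n\Big]. \tag{7}$$
*Mean drift contributes $\frac d{2(d+2)}(J_t-1)$. For fixed $d$ and $t\ge1$, its share of (7) tends to $2/(d+3)$ as $n\to\infty$.*

*Proof sketch.* Replace $R_t^2$ by the squared Mahalanobis distance $M_t$ from $\mu_t$ to a fixed point. A generation multiplies $\mathbb E[d+(d+2)M_t]$ by $n/(n-d-2)$. See Appendix A.3. □

**Verification.** At $d=1$, formula (7) is (5). At $t=1$, its first term is $d(d+3)/(2(n-d-2))$, and (7) agrees with the single-fit risk in Sellke & Yin (2025, Theorem 1.2).

## 5 CONCLUSION

The exact forward-KL law follows from a single generation of training. In units of the current standard deviation, the error of the mean is a Markov chain on its own, and $1+3R_t^2$ grows in expectation exactly as the inverse variance does. The same step shows that the equal leading-order split between the two mechanisms does not persist when a full covariance is fitted in dimension $d>1$.

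The method requires each sample to come entirely from the current model. Mixing in real data brings the true scale into the transition, so $R_t$ alone no longer determines the next step. We do not treat that case.

## AI USE STATEMENT

An AI system derived the proofs and wrote this paper. No simulations or formal proof checks were run.

## REFERENCES

Sina Alemohammad et al. Self-consuming generative models go MAD. In *ICLR*, 2024.

Anonymous. Model collapse in closed form: Exact Gaussian laws and their GPT-2 signatures. Submission to *ICLR*, 2027.

Clifford M. Hurvich and Chih-Ling Tsai. Regression and time series model selection in small samples. *Biometrika*, 76:297–307, 1989.

Harry Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

Frank W. J. Olver, Daniel W. Lozier, Ronald F. Boisvert, and Charles W. Clark (eds.). *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

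Mark Sellke and Steven Yin. On learning-curve monotonicity for maximum likelihood estimators. *arXiv:2512.10220*, 2025.

Ilia Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

Nariaki Sugiura. Further analysis of the data by Akaike's information criterion and the finite corrections. *Communications in Statistics – Theory and Methods*, 7:13–26, 1978.

Ananda Theertha Suresh, Andrew Thangaraj, and Aditya Nanda Kishore Khandavally. Rate of model collapse in recursive training. *arXiv:2412.17646*, 2024.

Wim Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Advances in Applied Probability*, 11:750–783, 1979.

## APPENDIX

## A FULL PROOFS

### A.1 PROOF OF THEOREM 1 (FORWARD-KL LAW)

**Parts 1 and 2: Exact formulas.** By (2), $V_{t+1}=V_tW/n$ with $W$ independent of $V_t$. Since $V_0=1$, induction and (3) give
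$$\mathbb E[V_t]=\Big(\frac{n-1}n\Big)^t,\qquad \mathbb E[1/V_t]=I_t,\qquad \mathbb E[\log V_t]=t\Delta .$$
Lemma 1 gives $\frac12\mathbb E[R_t^2]=\frac16(I_t-1)$. Substituting these values into (1) proves (5) term by term.

**Part 3: Expansion.** The case $t=0$ is trivial, so let $t\ge1$. On $0\le u\le3/n$ we have $1-u\ge1/4$, so the third derivative of $(1-u)^{-t}$ lies between $0$ and $6t^3\cdot4^3I_t$. Taylor's formula at $u=3/n$, and (4) at $z=(n-1)/2$, give
$$I_t-1=\frac{3t}n+\frac{9t(t+1)}{2n^2}+O\Big(\frac{I_t\,t^3}{n^3}\Big),$$
$$\Delta=\log\Big(1-\frac1n\Big)-\frac1{n-1}-\frac1{3(n-1)^2}+O(n^{-4})=-\frac2n-\frac{11}{6n^2}+O(n^{-3}),$$
with absolute constants. Hence
$$\frac23(I_t-1)+\frac t2\Delta=\frac tn+\frac{3t^2+(3-\frac{11}{12})t}{n^2}+O\Big(\frac{I_t\,t^3}{n^3}\Big).$$
For $t\le Cn$ we have $I_t\le e^{3t/(n-3)}\le e^{12C}$, which proves (6). □

### A.2 PROOF OF PROPOSITION 1 (UNBIASED ESTIMATOR)

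Now $V_{t+1}=V_tW/(n-1)$, so $\mathbb E[1/V_t]=I_t^{\rm u}$ and $\mathbb E[\log V_t]=t\Delta^{\rm u}$. Also $R_{t+1}^2=(n-1)(R_t+Z/\sqrt n)^2/W$. With $c=\frac{n-1}{2n}$, independence gives
$$\mathbb E[R_{t+1}^2]+c=\frac{n-1}{n-3}\Big(\mathbb E[R_t^2]+\frac1n\Big)+c=\frac{n-1}{n-3}\big(\mathbb E[R_t^2]+c\big).$$
Thus $\mathbb E[R_t^2]=c(I_t^{\rm u}-1)$. The closed form follows from (1), since $\frac{c+1}2=\frac{3n-1}{4n}$.

For the expansion, apply the Taylor estimate of Appendix A.1 at $u=2/(n-1)\le3/n$, together with (4). For $t\le Cn$,
$$I_t^{\rm u}-1=\frac{2t}n+\frac{2t^2+4t}{n^2}+O\Big(\frac{t^3}{n^3}\Big),\qquad \Delta^{\rm u}=-\frac1n-\frac4{3n^2}+O(n^{-3}).$$
In the closed form, the coefficient of $1/n$ is therefore $\frac32t-\frac12t=t$. The coefficient of $1/n^2$ is $\frac32t^2+(3-\frac12-\frac23)t=\frac32t^2+\frac{11}6t$. □

### A.3 PROOF OF PROPOSITION 3 (FULL COVARIANCE)

We use the classical Wishart analogues of (2) and (3); see Sellke & Yin (2025, Lemma 3.7 and Propositions 3.4 and 3.6). Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,\mathrm{Id})$ vectors in $\mathbb R^d$, with $n>d+2$. Then $Z=\sqrt n\,\bar\xi\sim\mathcal N(0,\mathrm{Id})$ is independent of $W=\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top$, and
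$$\mathbb E[W^{-1}]=\frac{\mathrm{Id}}{n-d-2},\qquad \Delta_d:=\mathbb E\Big[\log\det\frac Wn\Big]=\sum_{j=1}^d\Big[\psi\Big(\frac{n-j}2\Big)+\log\frac2n\Big].$$
Writing the samples as $\mu_t+\Sigma_t^{1/2}\xi_i$ gives
$$\mu_{t+1}=\mu_t+\Sigma_t^{1/2}Z/\sqrt n,\qquad \Sigma_{t+1}=\Sigma_t^{1/2}W\Sigma_t^{1/2}/n .$$
In particular, $\mathbb E[\log(\det\Sigma_t/\det\Sigma_0)]=t\Delta_d$.

Fix $x\in\mathbb R^d$, and put $r=\Sigma_t^{-1/2}(\mu_t-x)$ and $M_t(x)=\|r\|^2$. Then
$$M_{t+1}(x)=(\sqrt n\,r+Z)^\top W^{-1}(\sqrt n\,r+Z),\qquad\text{so}\qquad \mathbb E[M_{t+1}(x)]=\frac{n\,\mathbb E[M_t(x)]+d}{n-d-2}.$$
A generation therefore multiplies $\mathbb E[M_t(x)]+\frac d{d+2}$ by $\frac n{n-d-2}$, and
$$\mathbb E[M_t(x)]-M_0(x)=(J_t-1)\Big(M_0(x)+\frac d{d+2}\Big). \tag{8}$$
The mean drift is $\frac12M_t(\mu_0)$, and its expectation follows from (8) because $M_0(\mu_0)=0$. For the total, let $X\sim P_0$ be independent of the training process. The log-density ratio gives
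$$D_{\rm KL}(P_0\|P_t)=\tfrac12\mathbb E_X[M_t(X)-M_0(X)]+\tfrac12\log\frac{\det\Sigma_t}{\det\Sigma_0}.$$
Averaging (8) over $X$, with $\mathbb E_X[M_0(X)]=d$, proves (7).

Finally, fix $d$ and $t\ge1$. Then $J_t-1=(d+2)t/n+O(n^{-2})$, and (4) gives
$$\Delta_d=-\sum_{j=1}^d\frac{j+1}n+O(n^{-2})=-\frac{d(d+3)}{2n}+O(n^{-2}).$$
To leading order, the mean drift is $td/(2n)$ and the total is $td(d+3)/(4n)$. Their ratio is $2/(d+3)$. □
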